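\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\T{^{\rm T}}
\def\tb{\widetilde\beta}
\def\tL{\widetilde\Lambda}
\def\tth{\widetilde\theta}
\def\R{\mathbb R}
\def\G{\mathbb G}
\def\W{\mathbb W}
\def\Pst{\mathbb P^*}
\def\cX{\mathcal X}
\def\cK{\mathcal K}
\def\cS{\mathcal S}
\def\cJ{\mathcal J}
\def\cL{\mathcal L}
\def\cD{\mathcal D}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}

\begin{document}
\title{The Exact Information in a Published Cox Model\\ and Its Integration with Individual Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
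External studies often release a fitted Cox model, consisting of regression coefficients and a Breslow curve. Methods for integrating a summary with internal data replace it by its normal approximation. We derive the limit experiment of the released numbers themselves, without assuming that the external Cox model is correct, and find three regimes. When a curve from $N$ subjects is tabulated at $K$ times, the normal approximation retains all the information if $K\to\infty$ and $K\le N^{1/3-\epsilon}$. If $N^{1/3+\epsilon}\le K=o(N)$, the table also reveals the event and at-risk processes, and nothing further. The complete curve reveals the joint distribution of time, status and risk score during follow-up. We compute the information in each regime, obtain efficiency bounds that hold for all estimators, and give a noniterative update that approaches the bound for the complete curve when the studies sample the same distribution. When the baseline hazard and the censoring distribution are study-specific, the normal approximation can contain no information on the regression parameter, while the same curve reduces the variance nearly in proportion to the pooled sample size.
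\end{abstract}

\section{Introduction}

Investigators who study a time-to-event outcome can often find a Cox model for the same outcome that was fitted to a larger cohort with fewer covariates. The records of that cohort are usually confidential. Its coefficients and its cumulative baseline hazard are made available, because both are needed to predict absolute risk. It is natural to ask how much such a report can improve an internal analysis.

Early integration methods took external summaries to be known constants \citep{qin,chatterjee,huang16,gao}. Later work allowed for sampling error through the asymptotic normal distribution of the summary. \citet{zhang} added a normal log-likelihood to the empirical likelihood, and \citet{huang20} used the generalized method of moments for the coefficients of a reduced Cox model. \citet{zang} obtained a noniterative update for general semiparametric models, and \citet{huang26} developed one under dataset shift. The closest optimality result is due to \citet{hu}. They derived the efficiency bound for a finite-dimensional summary whose density satisfies a regularity condition, among estimators whose expansion is smooth in the summary.

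\citet{zang} left two problems open: external studies with an infinite-dimensional nuisance parameter, and summaries that are themselves infinite-dimensional. The baseline hazard is their example of both. One might expect the solution to be the existing theory with a Gaussian process in place of the normal vector.

In this study, we show that this is correct only for coarsely tabulated curves, and we determine what replaces it. The Breslow curve has a Gaussian weak limit, but its increments carry first-order information that disappears in that limit. We compute the information exactly in three regimes, the first two of which are separated at $N^{1/3}$ time points. The additional information concerns the external nuisance parameters, among other things, and it can decide whether the external study is of any use.

Several ingredients are known. Individual times can be reconstructed from a Kaplan--Meier curve \citep{guyot}, and survival output is a recognized disclosure risk \citep{okeefe}. Under random censoring, a Breslow curve exposes only sums of unknown numbers of risk scores, which leads to decompounding \citep{buchmann}. \citet{duval} studied how the information in a compound Poisson process varies with the sampling scale. We use conditional expectations of scores as in \citet{lecam}, and splitting with integration by parts as in \citet{bally}. To our knowledge, the limit experiments, the cube-root threshold and the resulting bounds are new.

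Section 2 gives the information in the report, the efficiency bound and the update. Section 3 applies the theory to studies with different baseline hazards and censoring distributions. Section 4 discusses limitations. All proofs are in Web Appendix A.

\section{Methods}

\subsection{Model and Data}

The internal study has $n$ i.i.d.\ observations from $P$. The external study is independent of it and has $N$ i.i.d.\ records $X_i=(Y_i,\Delta_i,Z_i)$ from $Q$. Here $Y\in(0,1]$ is the follow-up time, $\Delta$ is the event indicator and $Z\in\R^p$. Subjects with $Y=1$ are censored by the end of the study and are called survivors. We write $Qf=\int f\,dQ$, and $L_2^0(Q)$ for the square integrable functions with mean zero.

\begin{assumption}
The size $N$ is known and $N/n\to\rho\in(0,\infty)$.
\end{assumption}

\begin{assumption}
Let $\mu$ be the product of the uniform law on $[0,1]$ for the first covariate and a law for the remaining covariates that has bounded support and is not concentrated on a hyperplane. On $\{Y<1,\Delta=\delta\}$, $Q$ has density $q_\delta(t,z)$ with respect to $dt\,\mu(dz)$, $\delta=0,1$. On $\{Y=1\}$ it has a density with respect to $\mu$. The three densities are bounded away from zero and infinity, and $q_0,q_1$ are Lipschitz in $t$ uniformly in $z$.
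\end{assumption}

All covariates but one may therefore be discrete, and proportional hazards is not assumed. Let $\tb$ be the maximum partial likelihood estimator and $t_1<t_2<\cdots$ the event times. The Breslow estimator is
\[
\tL(t)=\sum_{t_k\le t}\frac1{S(t_k)},\qquad S(t)=\sum_{i=1}^N 1(Y_i\ge t)\exp(\tb\T Z_i).
\]
The \emph{complete report} is $(\tb,\tL)$. The \emph{$K$-point report} is $\tb$ together with $\tL(j/K)$, $j=1,\dots,K$.

Let $\beta_0$ be the probability limit of $\tb$ and $R=\exp(\beta_0\T Z)$ the risk score. Define
\[
\nu(t)=\int q_1(t,z)\mu(dz),\quad s(t)=Q\{R1(Y\ge t)\},\quad \bar z(t)=\frac{Q\{ZR1(Y\ge t)\}}{s(t)},\quad \Lambda_0(t)=\int_0^t\frac{\nu}{s}.
\]
Then $\beta_0$ is the unique root of $Q[\Delta\{Z-\bar z(Y)\}]=0$, and $\tb$ is asymptotically linear with influence function
\[
\iota_\beta=\mathcal A^{-1}\Big[\Delta\{Z-\bar z(Y)\}-R\int_0^Y(Z-\bar z)\,d\Lambda_0\Big],
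\]
where $-\mathcal A$ is the limiting Hessian of the normalized log partial likelihood \citep{struthers,linwei}. By the delta method, $\tL(t)$ is asymptotically linear, uniformly in $t$, with influence function $\ell_t-(\int_0^t\bar z\,d\Lambda_0)\T\iota_\beta$, where
\[
\ell_t=\frac{\Delta1(Y\le t)}{s(Y)}-R\int_0^{t\wedge Y}\frac{d\Lambda_0}{s}.
\]

\begin{assumption}
The first coordinate $\beta_{01}$ of $\beta_0$ is not zero.
\end{assumption}

\subsection{Information in the External Report}

For $h\in L_2^0(Q)$, let $Q_{N,h}$ satisfy $\sqrt N(dQ_{N,h}^{1/2}-dQ^{1/2})\to\frac12h\,dQ^{1/2}$ in quadratic mean. We say that a report \emph{has information} $I$ if the log-likelihood ratios of the report, for $Q_{N,h}$ against $Q$, converge in law under $Q$ to $\mathbb T(h)-I(h)/2$. The convergence is joint over finitely many $h$, and $\mathbb T$ is a centered linear Gaussian process with variance $I(h)$. The individual records have information $Qh^2$.

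Define two closed subspaces of $L_2^0(Q)$, with all generators centered:
\begin{align*}
\cS_1&=\overline{\rm span}\{\iota_\beta,\ \ell_t:0\le t\le1\},\\
\cS_2&=\overline{\rm span}\{\iota_\beta,\ \Delta1(Y\le t),\ R1(Y\ge t):0\le t\le1\}.
\end{align*}
Let $I_1(h)$ and $I_2(h)$ be the squared norms of the projections of $h$ on them. Thus $I_1$ is the information in the Gaussian limit of $(\tb,\tL)$. It is all that is available to a method that treats the summary as normal around $(\beta_0,\Lambda_0)$.

A third form is needed for the complete report. The jumps of $\tL$ give $S(t_k)$, and hence
\begin{equation}\label{eq:GD}
G_k=N(t_{k+1}-t_k),\qquad D_k=S(t_k)-S(t_{k+1}).
\end{equation}
Here $D_k$ is the total fitted risk score of a \emph{block}, which consists of the $k$th event and the subjects censored before the next event. The limiting block at time $t$ is generated as follows. Draw one event $(t,1,Z)$, where $Z$ has density $q_1(t,\cdot)/\nu(t)$. Independently draw $G$ from the exponential distribution with rate $\nu(t)$. Given $G$, draw a Poisson process of censored records $(t,0,z)$ with intensity $Gq_0(t,z)\mu(dz)$. Write $E_t$ for expectation under this law, $f^+$ for the sum of a function $f$ over the block, and $D=R^+$. Define
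\begin{align}
\cL(f)&=\int_0^1\nu(t)\,E_t\{\Var_t(f^+\mid G,D)\}\,dt+Q\{f^21(Y=1)\},\nonumber\\
I_3(h)&=Qh^2-\min_{c_0,c_1\in\R,\ c_2\in\R^p}\cL\big\{h-c_0-c_1R1(Y=1)-c_2\T\iota_\beta\big\}.\label{eq:I3}
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions 2--3 hold and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $K\to\infty$ and $K\le N^{1/3-\epsilon}$, the $K$-point report has information $I_1$.
\item[(b)] If $K\ge N^{1/3+\epsilon}$ and $K/N\to0$, the $K$-point report has information $I_2$.
\item[(c)] The complete report has information $I_3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $1/3$ has a simple origin. An increment of the table is approximately an integer, the number of events in a cell, divided by $S$. Random variation of $S$ within the cell blurs this integer by an amount of order $(N/K^3)^{1/2}$. When the blur is large, only the ratio can be learned. When it is small, the numerator and the denominator can be separated.
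\end{remark}

The information $I_3$ is carried by explicit statistics. For nonnegative integers $i,j,l$, let
\begin{equation}\label{eq:feat}
\widetilde M_{ijl}=N^{-1}\sum_kt_k^i\exp(-jG_k-lD_k).
\end{equation}
Put $a_l(t)=\int e^{-lR}q_1(t,\cdot)\,d\mu$ and $c_l(t)=\int(1-e^{-lR})q_0(t,\cdot)\,d\mu$. The population version of \eqref{eq:feat} is
\begin{equation}\label{eq:M}
M_{ijl}=\int_0^1t^im_{jl}(t)\,dt,\qquad m_{jl}(t)=\nu(t)E_te^{-jG-lD}=\frac{\nu(t)a_l(t)}{\nu(t)+j+c_l(t)}.
\end{equation}

\begin{proposition}\label{prop}
Let Assumptions 2--3 hold.
\begin{enumerate}
\item[(a)] The variables $\sqrt N(\widetilde M_{ijl}-M_{ijl})$ are jointly asymptotically normal with mean zero. The limits $M_{ijl}$ determine the distribution of $(Y,\Delta,R)$ on $\{Y<1\}$.
\item[(b)] $I_3(h)=0$ if and only if $E(h\mid Y,\Delta,R)=0$ on $\{Y<1\}$, $Q(h\iota_\beta)=0$ and $Q\{hR1(Y=1)\}=0$.
\item[(c)] $I_1\le I_2\le I_3$. There are scores with $I_1(h)=0<I_2(h)$, and scores with $I_2(h)=0<I_3(h)$.
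\end{enumerate}
\end{proposition}

The three regimes are therefore distinct at every such $Q$, even when the Cox model is correct.

\subsection{Efficiency Bound and Noniterative Update}

Consider any model for the pair $(P,Q)$ whose tangent set $\mathcal T$ is a linear space of score pairs $(g,h)$. The model may contain infinite-dimensional parameters that belong to the external study alone. Let $\theta(P)$ be a real parameter with pathwise derivative $P(\psi g)$. With $0/0=0$, define
\begin{equation}\label{eq:V}
V_r=\sup_{(g,h)\in\mathcal T}\frac{\{P(\psi g)\}^2}{Pg^2+\rho I_r(h)},\qquad r=1,2,3.
\end{equation}
By Theorem \ref{thm:main} and independence, each path is locally asymptotically normal with information $Pg^2+\rho I_r(h)$. The convolution and local asymptotic minimax theorems \citep[Theorems 3.11.2 and 3.11.5]{vw}, applied along each path, give the following.

\begin{corollary}\label{cor}
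Let Assumptions 1--3 hold, and let $r=1,2,3$ in cases (a), (b), (c) of Theorem \ref{thm:main}, respectively. For every estimator based on the internal data and the report, the local asymptotic minimax value of $nE(\widehat\theta-\theta)^2$ is at least $V_r$. Every regular estimator has asymptotic variance at least $V_r$.
\end{corollary}

With finitely many independent external studies, $\rho I_r(h)$ is replaced by the sum of such terms, each in the regime of its own report.

We next show that $V_3$ is sharp in the standard setting of a common distribution. The internal observation contains $X$ and possibly further variables, and $Q$ is the law of $X$ under $P$, so that $h=E(g\mid X)$. Let $\tth$ be an internal estimator with influence function $\psi$. Let $e_1,e_2,\dots$ be internal statistics that are asymptotically linear around zero, with influence functions spanning a dense subspace of the orthogonal complement of the internal tangent space. None is needed for a nonparametric internal model. For a Cox model with conditionally independent censoring, cumulative sums of martingale residuals serve \citep{lwy}.

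Let $\widetilde m_J$ consist of $\tb$, the value of $S/N$ at the last event, and the first $J$ statistics \eqref{eq:feat} in any fixed enumeration. Its internal counterpart $\widehat m_J$ is computed as follows. Fit the Cox model with covariates $Z$ to the internal data, and use its coefficient in place of $\beta_0$. Estimate $s(1)$ by a sample mean. Estimate \eqref{eq:M} by substituting histograms with $\lceil n^{1/3}\rceil$ equal cells for $\nu$, $a_l$ and $c_l$. The update is
\begin{equation}\label{eq:update}
\widehat\theta_J=\tth-\widehat\gamma_J\T(\widehat\Sigma_J+J^{-1}{\rm Id})^{-1}\delta_J,\qquad \delta_J=(\widehat m_J-\widetilde m_J,\ e_1,\dots,e_J).
\end{equation}
Here $\widehat\Sigma_J$ and $\widehat\gamma_J$ consistently estimate the asymptotic covariance matrix of $\sqrt n\delta_J$ and its asymptotic covariance with $\sqrt n(\tth-\theta)$. Web Appendix A.7 gives such estimators.

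\begin{theorem}\label{thm:update}
In this setting, under Assumptions 1--3, $\widehat\theta_J$ is regular and asymptotically normal for each $J$. Its asymptotic variance converges to $V_3$ as $J\to\infty$.
\end{theorem}

\section{Application to Study-Specific Baseline Hazards and Censoring}

Suppose that both studies follow the proportional hazards model with bounded covariates $W=(Z,Z^*)$ and a common coefficient $\theta$. The law of $W$ is common and unknown, with a nonsingular covariance matrix. In each study, censoring is independent of the event time and of $W$. Each study has its own unknown baseline hazard and censoring hazard, both positive and Lipschitz on $[0,1]$. The internal study observes $W$, whereas the external model omits $Z^*$. The target is $c\T\theta$. Let $\tth$ be the internal partial likelihood estimator and $\cJ$ its information matrix.

It is known that $\beta_0$ depends on the external censoring distribution \citep{struthers}. To describe the consequences, put
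\begin{gather*}
w_1(u)=\exp(\theta\T W-ue^{\theta\T W}),\qquad w_0(u)=\exp(b\T Z-ue^{\theta\T W}),\qquad H(u)=\int_0^u\frac{Ew_1}{Ew_0},\\
\kappa(y;\theta,b)=\frac{E\{Zw_1(u)\}}{Ew_1(u)}-\frac{E\{Zw_0(u)\}}{Ew_0(u)}\quad\text{at }u=H^{-1}(y).
\end{gather*}
Let $A$ be the external cumulative baseline hazard and $B$ the external censoring survival function. At $(\theta,b)=(\theta_0,\beta_0)$, we have $\nu=BA'\,Ew_1(A)$ and $s=B\,Ew_0(A)$. Hence
\begin{equation}\label{eq:link}
\Lambda_0=H\circ A,\qquad \int_0^1\kappa\{\Lambda_0(t);\theta_0,\beta_0\}\,\nu(t)\,dt=0,
\end{equation}
the second identity being the equation that defines $\beta_0$. It involves the event density $\nu$, which $(\beta_0,\Lambda_0)$ does not determine. The report does reveal $\nu$, since each jump marks one event. This suggests the statistic
\[
\widetilde g=N^{-1}\sum_k\widehat\kappa\{\tL(t_k);\tth,\tb\},
\]
where $\widehat\kappa$ uses internal averages over $W$. Let $\Omega$ be the asymptotic covariance matrix of $\sqrt n\,\widetilde g$, and let $\Gamma=\int_0^1\partial_\theta\kappa\{\Lambda_0(t);\theta_0,\beta_0\}\nu(t)\,dt$.

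\begin{theorem}\label{thm:app}
Let Assumptions 1--3 hold in this model.
\begin{enumerate}
\item[(a)] If the vectors $\kappa\{\Lambda_0(t);\theta_0,\beta_0\}$, $0\le t\le1$, span $\R^p$, then $V_1=c\T\cJ^{-1}c$, the bound without external information.
\item[(b)] If $\Omega$ is nonsingular, then
\[
V_3\le V_2\le c\T\cJ^{-1}c-c\T\cJ^{-1}\Gamma\T\Omega^{-1}\Gamma\cJ^{-1}c.
\]
The right side is the asymptotic variance of the regular estimator $c\T(\tth-\widehat\cJ^{-1}\widehat\Gamma\T\widehat\Omega^{-1}\widetilde g)$, computed from the complete report with plug-in matrices.
\end{enumerate}
\end{theorem}

The vector $\kappa\{\Lambda_0(t)\}$ is the mean Schoenfeld residual of the reduced model at time $t$. The condition in (a) thus says that no linear combination of these residuals has mean zero at all times. Under it, no estimator improves the first-order minimax risk by using a table of at most $N^{1/3-\epsilon}$ points.

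\begin{example}[One Omitted Covariate]
Let $Z$ and $Z^*$ be independent scalars with nonzero coefficients $\theta_1$ and $\theta_2$, and let the target be $\theta_1$. The mean of $Z$ is strictly increasing under exponential tilting, so $\kappa(0)=0$ forces $\beta_0=\theta_1$. In that case $E\{w_1(u)\mid Z\}/E\{w_0(u)\mid Z\}$ is strictly monotone in $Z$ for $u>0$, so $\kappa(y)\ne0$ for $y>0$. The condition in (a) therefore always holds.

Suppose that the studies happen to have the same baseline and censoring hazards. At $\theta_2=0$, the function $\kappa$ vanishes for every law of $W$, the matrix $\cJ$ is diagonal, $\Gamma=(\cJ_{11},0)$ and $\Omega=\cJ_{11}(1+\rho^{-1})$. The variance in (b) is then $\cJ_{11}^{-1}/(1+\rho)$. By continuity, its ratio to $V_1$ tends to $1/(1+\rho)$ as $\theta_2\to0$. The bound given by the normal approximation can thus exceed an achievable variance by an arbitrarily large factor.
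\end{example}

\section{Discussion}

The value of a published Cox model depends on the resolution at which its baseline hazard is released. Below $N^{1/3}$ points, Theorem \ref{thm:main} shows that nothing is lost by the normal approximation. Above that level the approximation discards information, and in Section 3 it discards all the information that is useful. Proposition \ref{prop} also matters to data custodians, since the complete curve discloses the relation between risk score and outcome in the external cohort, whether or not the fitted model describes it.

The results have limits. They concern untied times and unrounded values, as in a stored model object; a curve digitized from a figure is a different experiment. Tables with $K=N^{1/3+o(1)}$, or with $K$ of order $N$ or more, are not covered. The lower bounds hold for general models linking the studies, but we have constructed estimators approaching them only in the setting of Theorem \ref{thm:update}. In particular, the statistics used to prove Theorem \ref{thm:main}(b) depend on the point $Q$ of localization, and the estimator in Theorem \ref{thm:app} need not be efficient. We have not studied finite-sample performance or the choice of $J$.

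\appendix
\section{Web Appendix A}

Positive constants $c,C$ may change from line to line, and TV denotes total variation.

\subsection{A Smoothing Lemma}

Say that a smooth function on $[0,1]^k$ has \emph{size} $\gamma$ if each partial derivative of order $j\ge1$ that involves exactly $i$ distinct variables is bounded by $C_jk^{\gamma-i}$, with $C_j$ free of $k$. The following is a standard form of integration by parts.

\begin{lemma}\label{lem:ibp}
Let $u_1,\dots,u_k$ be independent and uniform on $[0,1]$. Let the vector $F$ and the scalar $\zeta$ be functions of them of size $1/2$. Put $M=\sum_iu_i(1-u_i)(\partial_iF)^{\otimes2}$ and $\chi=\chi_0(\det M)$, where $\chi_0$ is smooth with values in $[0,1]$, vanishes below $c$ and equals one above $2c$. Then, for every multi-index $\alpha$ and smooth $\phi$,
\[
|E\{\chi\zeta\,\partial^\alpha\phi(F)\}|\le C_\alpha(1+\|\zeta\|_2)\|\phi\|_\infty.
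\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the class of uniformly bounded functions of size $0$. It is closed under products and smooth composition. Put
\[
\cD A=\sum_iu_i(1-u_i)\,\partial_iF\,\partial_iA,\qquad \delta=\sum_i\partial_i\{u_i(1-u_i)\partial_iF\}.
\]
When differentiating these sums, separate the boundedly many terms in which $u_i$ is a variable of differentiation. This shows that $\delta$ has size $1/2$ and that $\cD$ maps functions of size $1/2$ into $\mathcal C$. In particular the entries of $M$ lie in $\mathcal C$. Since $E\delta=0$, the bounded differences inequality bounds every moment of $\delta$.

We have $\cD\{\phi(F)\}=M\nabla\phi(F)$ and $E(\cD A)=-E(A\delta)$. If $A$ vanishes where $\det M\le c$, it follows that
\[
E\{A\,\partial_l\phi(F)\}=-\sum_{j}E\big[\phi(F)\big\{A(M^{-1})_{lj}\delta_j+\cD_j\big(A(M^{-1})_{lj}\big)\big\}\big].
\]
Iterate from $A=\chi\zeta$. Each resulting weight is a polynomial in $(\delta,\zeta)$ with coefficients in $\mathcal C$, and has degree at most one in $\zeta$.
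\end{proof}

By Taylor's formula, convolving $\phi$ with a Schwartz kernel of bandwidth $w$ whose moments of orders $1,\dots,j-1$ vanish changes $E\{\chi\zeta\phi(F)\}$ by at most $Cw^j(1+\|\zeta\|_2)\|\phi\|_\infty$. This bound extends to measurable $\phi$.

The uniform variables will come from \emph{splitting}. Each density in Assumption 2 is a positive constant plus a nonnegative remainder. A record drawn from the constant part has a first covariate that is uniform and independent of everything else. We call it \emph{free}, and apply Lemma \ref{lem:ibp} to the first covariates of the free records, conditionally on all other variables.

\subsection{Reduction to a Poisson Model}

It suffices to prove Theorem \ref{thm:main} for bounded $h$ and $Q_{N,h}=(1+h/\sqrt N)Q$. Indeed, the limiting TV distance between the samples with scores $h$ and $h'$ is $O(\|h-h'\|)$, and each $I_r$ is continuous.

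Every reported number depends on the whole sample through $\tb$. We first remove this dependence. Let $\cX$ be the set of records with $Y<1$, let $Q^\circ$ be the restriction of $Q$ to $\{Y<1\}$, and let $\pi=Q(Y<1)$. Put
\[
\W_Nf=N^{-1/2}\Big\{\sum_{X\in\cX}f(X)-NQ^\circ f\Big\},\qquad U_N=\sqrt N\big(\tb-\beta_0,\ S(1)/N-s(1)\big).
\]
Every report is a function of $(\cX,U_N)$. The influence function of $U_N$ is $\iota=(\iota_\beta,\iota_s)$, where
\[
\iota_s=R1(Y=1)-s(1)+Q\{ZR1(Y=1)\}\T\iota_\beta.
\]
For $k=(f,\alpha)$ in $\mathcal H=L_2(Q^\circ)\oplus\R^{p+1}$, define
\[
\xi_N(k)=\W_Nf+\alpha\T U_N,\qquad \Phi k=f1(Y<1)-Q^\circ f+\alpha\T\iota.
\]
Let $\Pst$ be the reference law under which $\cX$ is a Poisson process with intensity $NQ^\circ$ and $U_N$ is an independent standard normal vector. Under $\Pst$, $\xi_N$ converges to the isonormal process $\xi$ on $\mathcal H$.

\begin{lemma}\label{lem:dec}
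Under $Q_{N,h}$, the law of $(\cX,U_N)$ is within $o(1)$ in TV of a law whose density with respect to $\Pst$ is uniformly integrable and equals $\omega_h(\W_N1,\W_N\iota,\W_Nh,U_N)+o_{\Pst}(1)$. The function $\omega_h$ is positive and continuous.
\end{lemma}

\begin{proof}
Bars denote means under $Q(\cdot\mid Y=1)$. By Stirling's formula, the density of $\cX$ with respect to the Poisson law is
\[
(1-\pi)^{-1/2}\exp\Big[-\frac{(\W_N1)^2}{2(1-\pi)}+\W_N(h-\bar h)-\frac{Q^\circ h^2+(1-\pi)\bar h^2}{2}\Big]+o_{\Pst}(1).
\]
The limit has mean one, so the density is uniformly integrable.

Given $\cX$, there are $N(1-\pi)-\sqrt N\,\W_N1$ i.i.d.\ survivors. By asymptotic linearity and the central limit theorem, the conditional law of $U_N$ is weakly close, in probability, to the normal law with mean and covariance
\begin{equation}\label{eq:cond}
\W_N(\iota-\bar\iota)+(1-\pi)\Cov(\iota,h\mid Y=1),\qquad (1-\pi)\Var(\iota\mid Y=1).
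\end{equation}
On survivors, $\iota$ is an invertible affine function of $(ZR,R)$. The derivative of $(c_0+c_1\T z)e^{\beta_0\T z}$ in the first covariate is $\{c_{11}+\beta_{01}(c_0+c_1\T z)\}e^{\beta_0\T z}$. By Assumptions 2--3, it vanishes $\mu$-almost everywhere only if $c_0=0$ and $c_1=0$. Hence the coordinates of the corresponding derivative $\iota'$ are linearly independent in $L_2(\mu)$, and the covariance in \eqref{eq:cond} is nonsingular. It remains to improve weak closeness to TV closeness. Then $\omega_h$ is the product of the first density and a ratio of normal densities, and its limit again has mean one.

Let $\Psi(b)$ be the partial likelihood score divided by $N$. With probability tending to one, there are at least $cN$ survivors, at least $cN$ events before time $1/2$, and at least $cN$ records of $\cX$ after time $1/2$ whose covariates have covariance at least $c\,{\rm Id}$. For such $\cX$, we have $-\partial\Psi/\partial b\ge c\,{\rm Id}$ on $|b-\beta_0|\le1$, whatever the covariates of the survivors.

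Let $\vartheta$ be a smooth compactly supported map with small supremum norm that is the identity near zero. The equation $\Psi(b)=\Psi(\beta_0)-\vartheta\{\Psi(\beta_0)\}$ always has a unique root in this ball, and the root equals $\tb$ with probability tending to one. Use it in place of $\tb$ in $U_N$. A derivative of $\Psi$ that involves $b$ and $i$ distinct survivors is $O(N^{-i})$. Repeated implicit differentiation therefore shows that $U_N$ has size $1/2$ in the free survivors, whose number is of order $N$. It also gives $\partial_iU_N=N^{-1/2}\{\iota'(X_i)+o_P(1)\}$ uniformly in $i$. The matrix $M$ of Lemma \ref{lem:ibp} thus has a nonsingular limit.

By that lemma, adding independent $N(0,w^2{\rm Id})$ noise to $U_N$ changes the law of $(\cX,U_N)$ by at most $Cw+o(1)$ in TV. The same holds for the normal law \eqref{eq:cond}. After the noise is added, weak closeness implies TV closeness. Let $N\to\infty$ and then $w\to0$.
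\end{proof}

In particular, the true law and $\Pst$ are mutually contiguous.

\begin{lemma}\label{lem:red}
Suppose that, under $\Pst$, a family $T_N$ of statistics of the report converges jointly with $\xi_N$ to a centered Gaussian family $(T,\xi)$. Suppose that, for each $k$ in a dense subspace of $\mathcal H$, some member $T_N(k)$ and some constant $\sigma_k^2$ satisfy
\begin{equation}\label{eq:star}
E^*\big[e^{iu\{\xi_N(k)-T_N(k)\}}\mid{\rm report}\big]\to e^{-u^2\sigma_k^2/2}\quad\text{in probability, for all }u\in\R.
\end{equation}
Write $T$ as a linear function of $\xi$ plus independent noise. Replace $\xi(k)$ in this representation by $\G(\Phi k)$, where $\G$ is a $Q$-Brownian bridge independent of the noise. Then the report has information $\Var\{E(\G h\mid T)\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:star}, $\xi(k)-T(k)$ is independent of $T$. Hence $E^*(e^{i\xi_N(k)}\mid{\rm report})$ converges in law to $E(e^{i\xi(k)}\mid T)$, jointly over finitely many $k$. Approximation by trigonometric polynomials extends this to bounded continuous functions of finitely many coordinates of $\xi_N$. Truncation extends it to the densities in Lemma \ref{lem:dec}. The likelihood ratios of the report therefore converge jointly to $E(\omega_h\mid T)/E(\omega_0\mid T)$. Under $Q$, this limit is evaluated under the law tilted by $\omega_0$.

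The limit is the likelihood ratio of $T$ between the two tilted laws. By Le Cam's third lemma, tilting by $\omega_h$ gives $\xi(k)$ the law of $\G(\Phi k)+Q(h\,\Phi k)$. The noise is unaffected, because $\omega_h$ depends only on $\xi$. The likelihood ratio is thus $E\{\exp(\G h-Qh^2/2)\mid T\}$, and the claim follows from joint normality.
\end{proof}

We use two consequences. First, if $T$ is equivalent to $\{\xi(k):k\in\cK\}$ for a subspace $\cK$, the information is the squared norm of the projection of $h$ on the closure of $\Phi\cK$. Second, by the tower property, it suffices to verify \eqref{eq:star} given an \emph{enlarged} report, as long as $T_N$ is within $o_P(1)$ of statistics of the actual report.

In A.3--A.6 we work under $\Pst$ and condition on $\tb=b$, where $\sqrt N|b-\beta_0|\le C$. Write $R_b=e^{b\T Z}$ and $s_b(t)=s(1)+Q^\circ\{R_b1(Y\ge t)\}$.

\subsection{One Cell of the Table}

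Consider a cell of length $1/K$. Put
\[
m=N/K,\qquad v=\sqrt m/K=(N/K^3)^{1/2},
\]
and let $m,K\to\infty$. Let $\Pi$ be the Poisson process in the cell, $\widetilde\Pi$ its compensated version and $d$ its number of events. Let $r(t)$ be the sum of $R_b$ over its records with $Y\ge t$, let $\bar r(t)=Er(t)$, and let $r$ be the sum over the whole cell. Fix the value $S\in[cN,CN]$ of the risk-set sum at the right endpoint. The increment of $\tL$ over the cell is $x/S$, where
\[
x=\sum_{\rm events}g\{r(Y_i)\},\qquad g(y)=S/(S+y).
\]

\begin{lemma}\label{lem:cell}
The following hold uniformly in the cell, in $S$ and $b$, and over densities between fixed positive bounds.
\begin{enumerate}
\item[(a)] In every $L_q$, $q<\infty$, we have $x=\bar x+\int\lambda\,d\widetilde\Pi+O(1/K)$, where $\bar x=N\int_{\rm cell}g(\bar r)\nu$ and
\[
\lambda=\Delta g\{\bar r(Y)\}+R_bN\int_{{\rm cell}\cap(0,Y]}g'(\bar r)\nu=\Delta+K^{-1}\{c_1(Y)\Delta+c_2(Y)R_b\}
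\]
with bounded functions $c_1,c_2$.
\item[(b)] Let $F=(r/\sqrt m,\ (x-d)/v)$. There is $\chi\in[0,1]$, equal to one with probability $1-O(e^{-cm})$, such that $|E\{\chi\zeta\,\partial_F^\alpha\phi(d,F)\}|\le C_\alpha\|\phi\|_\infty$. Here $\zeta=1$ or $\zeta=m^{-1/2}\int f\,d\widetilde\Pi$, where $f$ and each of its derivatives in the first covariate are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $g^{(j)}=O(N^{-j})$ and $\|\sup_t|r(t)-\bar r(t)|\|_q=O(\sqrt m)$. Expand $g$ around $\bar r$. The quadratic term is $O(m^2/N^2)$. The only other remainder is $\int\Delta\,g'\{\bar r(Y)\}\{r(Y)-\bar r(Y)\}\,d\widetilde\Pi$. The contributions of the events to their own values $r(Y)$ add up to $O(m/N)$. The rest is a martingale in reverse time, and is $O(m/N)$ by Burkholder's inequality.

(b) Outside probability $O(e^{-cm})$, the cell has at most $Cm$ records, its middle third has at least $cm$ events, and each outer third has at least $cm$ free records. Set $\chi=0$ if this fails. A derivative of $x$ that involves $j$ distinct records is $O(mN^{-j})$. Since $v=m^{3/2}/N$, $F$ has size $1/2$. Moreover,
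\[
\partial_iF=m^{-1/2}b_1R_{b,i}\,(1,-n_i),\qquad n_i=\frac Nm\sum_{{\rm events}\ l:\ Y_l\le Y_i}|g'\{r(Y_l)\}|.
\]
We have $n_j-n_i\ge c$ when $i$ lies in the first third and $j$ in the last. By the Cauchy--Binet formula, $\det M\ge cm^{-2}\sum u_i(1-u_i)u_j(1-u_j)$, summed over such free pairs. This is bounded below outside probability $O(e^{-cm})$. Apply Lemma \ref{lem:ibp} and average over the conditioning variables, which include $d$.
\end{proof}

Below, a subscript $j$ refers to the $j$th cell, $\tau_j=j/K$ is its right endpoint, and $L_j$ is the increment of $\tL$ over it.

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $e_s$ be the last coordinate vector of $\R^{p+1}$. Let $\cK_1\subset\mathcal H$ be the closed span of the other $p$ coordinate vectors and of
\[
k_t=\Big(\ell_t,\ -e_s\int_0^td\Lambda_0/s\Big),\qquad 0\le t\le1.
\]
The closure of $\Phi\cK_1$ is $\cS_1$. By the uniform expansion of $\tL$ and $K\to\infty$, the report determines $\xi_N$ at each generator of $\cK_1$ up to $o_P(1)$. It remains to prove \eqref{eq:star}, with $T_N(k)=0$, on a dense subspace of $\cK_1^\perp$. We enlarge the report by subdividing its cells, so that $K\asymp N^{1/3-\epsilon}$ and $v\asymp N^{3\epsilon/2}$.

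\emph{Step 1: normal approximation in one cell.} We claim that $(r,x)$ is within $o(1/K)$ in TV of the normal law with the mean and covariance of $(r,\bar x+\int\lambda\,d\widetilde\Pi)$. This covariance has eigenvalues of order $m$, because $\lambda=\Delta+O(1/K)$ and both $q_0$ and $q_1$ are bounded below.

Take a Schwartz kernel on $\R^2$ whose Fourier transform equals one near zero and vanishes outside the unit ball. Use the bandwidth $w=\sqrt v$. By Lemma \ref{lem:cell}(b) and $v\le\sqrt m$, convolution changes the law of $(r,x)$ by $O\{(w/v)^j+e^{-cm}\}$ for every $j$, which is $o(1/K)$. After convolution, replacing $x$ by its linearization costs $O\{1/(Kw)\}$, by Lemma \ref{lem:cell}(a).

Center the linearized vector and divide it by $\sqrt m$. It is compound Poisson with jumps $O(m^{-1/2})$, so its log characteristic function at $y$ is the normal one plus $O(|y|^3/\sqrt m)$. The kernel retains only frequencies $|y|\le\sqrt m/w=o(\sqrt m)$. On this set, the difference of the two characteristic functions and its derivatives up to order two are $O(m^{-1/2}e^{-c|y|^2})$. On $\R^2$, Plancherel's identity and the Cauchy--Schwarz inequality bound the $L_1$ norm of a function by the $L_2$ norms of these derivatives of its transform. The two convolved laws therefore differ by $O(m^{-1/2})=O\{1/(Kv)\}$. Finally, convolution changes the normal law by $O\{(w/\sqrt m)^j\}$ for every $j$. This proves the claim.

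\emph{Step 2: the orthogonal directions.} For $k=(f,\alpha e_s)$, put $\dot\nu(t)=\int fq_1(t,\cdot)\,d\mu$ and $\dot s(t)=\alpha+Q^\circ\{fR1(Y\ge t)\}$. Then $\langle k,k_t\rangle=\int_0^t(\dot\nu/\nu-\dot s/s)\,d\Lambda_0$. Thus $\cK_1^\perp$ consists of those $k$ with
\begin{equation}\label{eq:orth}
\dot\nu/\nu=\dot s/s\quad\text{almost everywhere}.
\end{equation}
Adding $\Delta a(Y)$ to $f$ changes $\dot\nu/\nu-\dot s/s$ by $a$ minus a Volterra integral of $a$ with bounded kernel. This operator is boundedly invertible on both $L_2$ and $L_\infty$. We can therefore truncate $f$ and restore \eqref{eq:orth} by a bounded correction with small $L_2$ norm. Hence the elements with bounded $f$ are dense in $\cK_1^\perp$.

\emph{Step 3: comparison of two chains.} Fix such a $k$. Let $\Pst_k$ have intensity $N(1+f/\sqrt N)Q^\circ$ and give $U_N$ the mean $\alpha e_s$. Let $\nu^k$ be its event density and $Ns^k(t)$ the mean of $S(t)$ given $b$. By \eqref{eq:orth},
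\begin{equation}\label{eq:match}
\nu^k/s^k=\nu/s_b+O(1/N).
\end{equation}
Put $\sigma_j=S(\tau_j)-Ns^k(\tau_j)$ under $\Pst_k$, and $\sigma_j=S(\tau_j)-Ns_b(\tau_j)$ under $\Pst$. In both cases $\sigma_K\sim N(0,N)$. Also, $(\sigma_{j-1},NL_j)$ is generated from $\sigma_j$ and the independent $j$th cell, with $\sigma_{j-1}=\sigma_j+r_j-Er_j$.

Let $|\sigma_j|\le C\sqrt N$. By Step 1, each transition is within $o(1/K)$ of a normal law. Under $\Pst_k$ its mean is
\[
\Big(\sigma_j,\ \ N\int_{\rm cell}\frac{\nu^k}{s^k+\sigma_j/N}\Big).
\]
By \eqref{eq:match}, the means under the two laws differ by $O(1/K)$. Their covariance matrices have eigenvalues of order $m$ and differ by $O(m/\sqrt N)$. The two normal laws are therefore at TV distance $O\{1/(K\sqrt m)+N^{-1/2}\}=o(1/K)$. Couple the $K$ transitions successively. Since $\max_j|\sigma_j|=O_P(\sqrt N)$, the laws of the report under $\Pst_k$ and $\Pst$ are at TV distance $o(1)$.

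Now $d\Pst_k/d\Pst-\exp\{\xi_N(k)-\|k\|^2/2\}\to0$ in $L_1$. Applying the above to $uk$ gives $E^*(e^{u\xi_N(k)}\mid{\rm report})\to e^{u^2\|k\|^2/2}$ in probability, for every real $u$. Convergence of the conditional moment generating functions implies \eqref{eq:star}. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $\cK_2$ consist of all $(f,\alpha)\in\mathcal H$ with $f=c_1(Y)\Delta+c_2(Y)R$. The closure of $\Phi\cK_2$ is $\cS_2$.

\emph{Step 1: the report reveals $\cK_2$.} We may take $\epsilon<1/6$. Merge equal numbers of adjacent cells and discard a final incomplete cell. The new cells have length $1/K$ with $K\asymp N^{1/3+\epsilon}$, so $v\asymp N^{-3\epsilon/2}$. Put
\[
s_j=s_b(\tau_j),\qquad \sigma_j=S(\tau_j)-Ns_j,\qquad \gamma_j=\sigma_j/(Ns_j).
\]
Then $\max_j|\gamma_j|=O_P(N^{-1/2})$. Let $x_j^0$ be the variable $x$ of A.3 for cell $j$ with $S=Ns_j$, and let $\varepsilon_j=d_j-x_j^0-E(d_j-x_j^0)$. This variable depends only on cell $j$, and $\|\varepsilon_j\|_q=O(v)$ for every $q$ by Lemma \ref{lem:cell}(a). The quantity
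\[
y_j=Ns_jL_j+E(d_j-x_j^0)
\]
is a statistic of the report. Differentiating $L_j$ in $S$ gives $x_j^0-Ns_jL_j=d_j\gamma_j\{1+O_P(1/K)\}$, uniformly in $j$. Since $m/(K\sqrt N)=vK^{-1/2}$, the difference $p_j=d_j-y_j$ satisfies
\[
p_j=\varepsilon_j+d_j\gamma_j+O_P(vK^{-1/2}).
\]
Using $\sigma_{j-1}-\sigma_j=r_j-Er_j$ and $s_j-s_{j-1}=O(1/K)$, we obtain, uniformly in $j$,
\begin{equation}\label{eq:phase}
p_j-p_{j-1}=(d_j-d_{j-1})\gamma_j+\eta_j+O_P(vK^{-1/2}),\qquad \eta_j=\varepsilon_j-\varepsilon_{j-1}-\frac{d_{j-1}(r_j-Er_j)}{Ns_j}.
\end{equation}
The variable $\eta_j$ depends only on cells $j-1$ and $j$, and $\|\eta_j\|_q=O(v)$. Because $\nu$ is Lipschitz, $E(d_j-d_{j-1})=O(m/K)=o(\sqrt m)$. Thus $\|d_j-d_{j-1}\|_q=O(\sqrt m)$ and $E(d_j-d_{j-1})^2=2m\nu(\tau_j)\{1+o(1)\}$.

Taking $q$ large shows that $\max_j|p_j-p_{j-1}|\to0$ in probability. With probability tending to one, rounding $y_j-y_{j-1}$ to the nearest integer therefore recovers both $d_j-d_{j-1}$ and $p_j-p_{j-1}$, for all $j$. On this event and for fixed $t<1$, the report determines
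\[
N^{-1/2}\sum_{j\ge2,\ \tau_j\le t}\big[(d_j-d_{j-1})(p_j-p_{j-1})-E\{(d_j-d_{j-1})\eta_j\}\big].
\]
Substitute \eqref{eq:phase}. The centered terms involving $\eta_j$ are one-dependent and contribute $O_P(N^{-1/2}\sqrt{Km}\,v)=O_P(v)$. The remainders also contribute $O_P(v)$. By the law of large numbers and the asymptotic equicontinuity of $N^{-1/2}(S-Ns_b)$, the statistic equals
\[
N^{-1/2}\sum_{j\ge2,\ \tau_j\le t}(d_j-d_{j-1})^2\gamma_j+o_P(1)=2\int_0^t\frac{\nu(u)}{s(u)}\,\xi_N\big(R1(Y\ge u),e_s\big)\,du+o_P(1).
\]
The closed span of these directions contains every $(R1(Y\ge u),e_s)$, and hence $(0,e_s)$. Together with $\cK_1$, which the report also reveals, they span $\cK_2$.

\emph{Step 2: the report reveals nothing further.} Return to the original grid, for which $m\to\infty$. Enlarge the report to $U_N$ and $(d_j,r_j,L_j)_{j\le K}$, and condition on $U_N$. The enlarged report determines each $S(\tau_j)$ from the later cells. Given this report, the cells are independent. Cell $j$ has its conditional law given $(d,F)$ of Lemma \ref{lem:cell}, with $S=S(\tau_j)$ held fixed.

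A dense subspace of $\cK_2^\perp$ consists of the elements $(f,0)$ with $f$ as in Lemma \ref{lem:cell}(b) and
\begin{equation}\label{eq:perp}
E(f\Delta\mid Y)=E(fR\mid Y)=0\quad\text{on }\{Y<1\}.
\end{equation}
To see this, subtract from a smooth function its projection on $(\Delta,R)$ given $Y$; the conditional Gram matrix is uniformly nonsingular. Let $\zeta=m^{-1/2}\int f\,d\widetilde\Pi$ in a cell. We claim that, uniformly in the cell and in $S$,
\begin{equation}\label{eq:small}
E|E(\zeta\mid d,F)|=\sup_{|\phi|\le1}E\{\zeta\phi(d,F)\}\to0.
\end{equation}
By Lemma \ref{lem:cell}(b), smoothing $\phi$ in $F$ with a normal kernel of bandwidth $w$ costs $Cw+o(1)$. By Lemma \ref{lem:cell}(a), replacing $F$ by its linearization then costs $O(m^{-1/2}/w)$. Up to constants, the coordinates of the linearization have the form $m^{-1/2}\int\{c_1(Y)\Delta+c_2(Y)R_b\}\,d\widetilde\Pi$.

Given $d$, the events are i.i.d.\ and the censored records are an independent Poisson process. By \eqref{eq:perp}, $\zeta$ has conditional mean zero, and its conditional covariance with the linearization is $O(|d/Ed-1|+N^{-1/2})$. The central limit theorem and the boundedness of $E\zeta^4$ show that the smoothed expectation tends to zero, uniformly over functions bounded by one and with Lipschitz constant $C/w$ in $F$. Letting $w\to0$ proves \eqref{eq:small}. Boundedness of $E\zeta^4$ also gives convergence in $L_2$.

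Finally, $\W_Nf=K^{-1/2}\sum_j\zeta_j$. The conditional means of the $\zeta_j$ given the enlarged report are martingale differences in reverse order. By \eqref{eq:small}, their normalized sum tends to zero in $L_2$; the event that some $S(\tau_j)$ exceeds $CN$ has exponentially small probability. The average conditional variance tends to $Q^\circ f^2$, because $K^{-1}\sum_j\zeta_j^2\to Q^\circ f^2$ in $L_1$. The conditional Lyapunov theorem gives \eqref{eq:star} with $T_N(k)=0$. \qed

\subsection{Proofs of Theorem \ref{thm:main}(c) and Proposition \ref{prop}}

Enlarge the report by $U_N$, and let the last block end at time $1$. Given the enlarged report, the blocks are independent, and block $k$ has its conditional law given $(t_k,G_k,D_k)$. The last block and the $O_P(1)$ records before $t_1$ are negligible in the normalized sums below.

\emph{Step 1: the law of a block.} Given the past and $t_k=t$, the block is generated by the intensities $q_\delta(t+u/N,\cdot)$ in rescaled time $u$. Its length $G_k$ and its size have exponential tails. By the Lipschitz assumption, the law of its length and covariates is within $O(N^{-1}+e^{-cN(1-t)})$ in TV of the limiting block law. The same bound holds after weighting by a polynomial in the length and size. These errors sum over $k$ to $O_P(1)$.

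The sum $D_k$ uses $b$ in place of $\beta_0$. Adding $(b-\beta_0)\T z/\beta_{01}$ to the first coordinate of $z$ gives a point $z'$ with $\beta_0\T z'=b\T z$. Translations and dilations are continuous in $L_1$, so this map changes $q_\delta(t,\cdot)\mu$ by $o(1)$ in TV, uniformly in $t$. Let $f$ be Lipschitz. For $t$ bounded away from $1$, we can thus couple the actual and limiting blocks so that their values of $(G,D)$ are equal with probability tending to one, while their values of $f^+$ differ by $o(1)$ in every $L_q$.

Both the laws of $(G,D)$ and the signed measures $E\{f^+;(G,D)\in\cdot\,\}$ then converge in TV. It follows that, under the coupling, the conditional mean of $f^+$ in the actual block approaches
\[
\phi_f(t,G,D)=E_t(f^+\mid G,D)
\]
in probability, and hence in $L_2$. The same coupling argument shows that the limiting second moments are continuous in $t$.

\emph{Step 2: central limit theorems.} Let $f_k^+$ be the sum of $f$ over block $k$. By Wald's identity, $\nu(t)E_tf^+=\sum_\delta\int fq_\delta(t,\cdot)\,d\mu$. This function is Lipschitz, so a Riemann sum gives
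\[
\W_Nf=N^{-1/2}\sum_k\{f_k^+-G_k\nu(t_k)E_{t_k}f^+\}+o_P(1).
\]
Define $T_N(f)$ by replacing $f_k^+$ here with its conditional mean given $(t_k,G_k,D_k)$. For $\phi$ in the linear span of the functions $t^ie^{-jG-lD}$, define
\[
T_N[\phi]=N^{-1/2}\sum_k\{\phi(t_k,G_k,D_k)-G_k\nu(t_k)E_{t_k}\phi\},
\]
where the expectation uses $D=R_b^+$. All these $T_N$ are, up to the last block, statistics of the actual report. So is $U_N$, up to $o_P(1)$.

By Step 1, the three sums are martingales up to $O_P(N^{-1/2})$, and their terms have bounded fourth moments. Also, $N^{-1}\sum_ka(t_k)\to\int a\nu$ for continuous $a$. The martingale central limit theorem gives a joint Gaussian limit. Its covariances are the inner products, under $\int\nu(t)E_t(\cdot)\,dt$, of the variables $\varphi-G\nu E_t\varphi$ with $\varphi=f^+$, $\phi_f$ and $\phi$, respectively.

Given the enlarged report, $\W_Nf-T_N(f)$ is, up to $o_P(1)$, a sum of independent centered terms. By Step 1 and the martingale law of large numbers, their conditional variances sum to $\int\nu E_t\Var_t(f^+\mid G,D)\,dt+o_P(1)$. Their conditional fourth moments sum to $O_P(1/N)$. This proves \eqref{eq:star}, with $T_N(f,\alpha)=T_N(f)+\alpha\T U_N$.

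\emph{Step 3: the information.} Let $T^\circ$ denote the limits $T(f)$ and $T[\phi]$. By Lemma \ref{lem:red}, the information is $Qh^2-\Var(\G h\mid T^\circ,\G\iota)$. Extend the limit of $\W_N$ to a white noise $\W$ on $L_2(Q)$ by adding an independent part on $\{Y=1\}$. By Step 2, $\Var(\W f\mid T^\circ)=\cL(f)$ under the reference limit. Conditioning on $\W1=0$ turns $\W$ into $\G$ and leaves the independent noise unchanged. Hence
\[
\Var(\G h\mid T^\circ,\G\iota)=\Var(\W h\mid T^\circ,\W1,\W\iota)=\min_{c_0,c}\cL(h-c_0-c\T\iota).
\]
The functions $1,\iota$ have the same span as $1,R1(Y=1),\iota_\beta$. This proves \eqref{eq:I3} and Theorem \ref{thm:main}(c).

\emph{Step 4: the statistics \eqref{eq:feat}.} Polynomials in $(t,e^{-G},e^{-D})$ are dense in the $L_2$ space of Step 2. Thus the $T[\phi]$ generate $T^\circ$. For $\phi=t^ie^{-jG-lD}$, another Riemann sum gives
\[
\sqrt N(\widetilde M_{ijl}-M_{ijl})=T_N[\phi]+\partial_\beta M_{ijl}\,\sqrt N(\tb-\beta_0)+o_P(1).
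\]
When the intensities are multiplied by $1+uf$, the score of the block law in $u$ is $f^+-G\nu E_tf^+$. Differentiating $\nu E_t\phi=E_t\phi/E_tG$ shows that $\Cov(T[\phi],\W f)$ is the derivative of $M_{ijl}$ in the direction $f$ at fixed $\beta_0$.

Let $\iota_{ijl}$ be the gradient of $M_{ijl}$ as a functional of $Q$, including its dependence on $\beta_0$. By Lemma \ref{lem:dec} and Le Cam's third lemma, under $Q_{N,h}$,
\begin{equation}\label{eq:lim}
\sqrt N(\widetilde M_{ijl}-M_{ijl})\Rightarrow\G\iota_{ijl}+{\rm noise}+Q(h\iota_{ijl}),
\end{equation}
jointly with $U_N$. The noise is centered Gaussian, independent of $\G$, and its law is free of $h$.

\emph{Proof of Proposition \ref{prop}.} (a) Normality follows from \eqref{eq:lim}. The moments $M_{ijl}$ determine the functions $m_{jl}$, and
\begin{equation}\label{eq:inv}
\nu=m_{00},\qquad (\nu a_l)^{-1}=m_{1l}^{-1}-m_{0l}^{-1},\qquad c_l=\nu a_l/m_{0l}-\nu.
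\end{equation}
The variable $e^{-R}$ ranges over a compact subset of $(0,1)$. On this set, each of the families $\{y^l\}$ and $\{1-y^l\}$ spans a dense subspace of the continuous functions. So $a_l$ and $c_l$ determine the two sub-distributions of $(Y,R)$.

(b) $I_3(h)=0$ if and only if $\G h$ is uncorrelated with $\G\iota$ and with every $T[\phi]$. This means that $Q(h\iota)=0$ and that every $m_{jl}$ has derivative zero along $h$. By \eqref{eq:M} and \eqref{eq:inv}, the latter holds if and only if every $a_l$ and $c_l$ has derivative zero. The density argument in (a) completes the proof.

(c) The inequalities hold because $\cS_1\subset\cS_2$ and a table is a function of the complete report. For a smooth function $a$ with compact support in $(0,1)$, let $h=a(Y)$ on events and $h=0$ on survivors. On the remaining records, choose $h$ as the function of $Y$ that gives $\dot s=as$. Then \eqref{eq:orth} holds. Some $a\ne0$ also satisfies the $p+1$ linear conditions $Qh=0$ and $Q(h\iota_\beta)=0$. For it, $I_1(h)=0<I_2(h)$.

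Finally, consider the functions of $(Y,\Delta,R)$ that vanish on survivors and are orthogonal to $1,\Delta,R$ given $Y$. They form an infinite-dimensional space, so some nonzero $h$ among them is orthogonal to $\iota_\beta$. By (b), $I_2(h)=0<I_3(h)$. \qed

\subsection{Proof of Theorem \ref{thm:update}}

The integrand in \eqref{eq:M} is a smooth function of the Lipschitz functions $(\nu,a_l,c_l)$. At $\beta_0$, their histograms are uniformly consistent and have squared $L_2$ error $O_P(n^{-2/3})$, which bounds the quadratic Taylor remainder. The linear term is an empirical average whose weights converge uniformly. Its bias is the inner product of two errors of piecewise constant approximation, and is $O(n^{-2/3})$. The derivative of the plug-in estimator in $\beta$ is consistent, uniformly near $\beta_0$. Hence the internal estimator of $M_{ijl}$ has influence function $\iota_{ijl}$.

Index the coordinates of all the $\widetilde m_J$ by $a$. Let $\iota_a$ be their gradients and $\Xi_a$ their Gaussian limits under $Q$. Let $\G_P$ be the internal Brownian bridge. The limit of $\sqrt n(\widehat m_a-\widetilde m_a)$ is $\G_P\iota_a-\rho^{-1/2}\Xi_a$. By \eqref{eq:lim}, a local alternative with score $g$ shifts it by $P(g\iota_a)-Q(h\iota_a)=0$. The statistics $e_j$ have no shift either. Hence $\widehat\theta_J$ is regular and asymptotically normal.

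Let $\delta_J^\infty$ be the limit of $\sqrt n\delta_J$. The limiting coefficient in \eqref{eq:update} minimizes $\Var(\G_P\psi-u\T\delta_J^\infty)+|u|^2/J$. As $J\to\infty$, the variance therefore tends to that of the residual $\varrho$ of $\G_P\psi$ after projection on the closed span of all the $\delta_J^\infty$.

Write $\varrho=\G_Pg+\Xi$, with $g\in L_2^0(P)$ and $\Xi$ in the closed span of the $\Xi_a$. Orthogonality to the limits of the $e_j$ places $g$ in the closure of the internal tangent space. Put $h=E(g\mid X)$. The remaining orthogonality relations give
\[
\rho^{-1/2}E(\Xi\,\Xi_a)=Q(h\iota_a)=E(\G h\,\Xi_a)\quad\text{for all }a.
\]
By Step 4 of A.6, the $\Xi_a$ generate $T$. Thus $\Xi=\sqrt\rho\,E(\G h\mid T)$ and $\Var\varrho=Pg^2+\rho I_3(h)$. Also, $\Var\varrho=\Cov(\varrho,\G_P\psi)=P(\psi g)$. Therefore $\Var\varrho$ equals the ratio in \eqref{eq:V} at $(g,h)$, and is at most $V_3$ by continuity. Corollary \ref{cor} gives the reverse inequality.

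For the covariances, split the internal sample into $\lfloor\sqrt n\rfloor$ groups of that size. In each group, compute the internal statistics, and also compute $\widetilde m_J$ as if the group were the external study. For any linear combination within either set of statistics, the rescaled interquartile range across groups consistently estimates the asymptotic standard deviation. Polarization gives the two covariance matrices. Independence of the studies then gives $\widehat\Sigma_J$ and $\widehat\gamma_J$. \qed

\subsection{Proof of Theorem \ref{thm:app}}

Let $\psi$ be the influence function of $c\T\tth$, so that $P\psi^2=c\T\cJ^{-1}c$.

(a) The least favorable internal path has $\theta_u=\theta_0+u\cJ^{-1}c$, keeps the law of $W$ fixed, and has score $g=\psi$. We construct an accompanying external path along which $(\beta_0,\Lambda_0)$ is constant. Let $A_u=H_u^{-1}\circ\Lambda_0$, where $H_u$ is $H$ at $(\theta_u,\beta_0)$.

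By the span condition, $\int\kappa\kappa\T\nu\,dt$ is nonsingular. Approximating $\kappa\circ\Lambda_0$ in $L_2$ gives a smooth function $a:[0,1]\to\R^p$ with $a(0)=0$ such that $\int\kappa a\T\nu\,dt$ is nonsingular. Put $B_u=B\exp(\gamma_u\T a)$. The implicit function theorem gives a smooth $\gamma_u$, with $\gamma_0=0$, for which
\[
\int_0^1\kappa\{\Lambda_0(t);\theta_u,\beta_0\}\,\nu_u(t)\,dt=0,
\]
where $\nu_u$ is the event density under $(\theta_u,A_u,B_u)$. For small $u$, both hazards remain positive and Lipschitz. The densities are smooth in $u$ and bounded below, so the path has a score $h$.

By \eqref{eq:link} and uniqueness of the root, $(\beta_0,\Lambda_0)$ is constant along this path. Hence $h\perp\cS_1$, and $V_1\ge P\psi^2$. The reverse inequality is the Cauchy--Schwarz inequality.

(b) The statistic $\widetilde g$ is a Hadamard differentiable function of $\tth$, the internal averages over $W$, $\tb$, $\tL$ and the empirical distribution of the external event times. By \eqref{eq:link}, it is asymptotically linear around zero. Its external influence function $\psi_{\rm e}$ has coordinates in $\cS_2$. Its internal influence function $\psi_{\rm i}$ is $\Gamma$ times that of $\tth$, plus a function of $W$. Since $E(\psi\mid W)=0$, we have $P(\psi_{\rm i}\psi)=\Gamma\cJ^{-1}c$.

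Identity \eqref{eq:link} holds throughout the model. Differentiating it gives $P(\psi_{\rm i}g)+Q(\psi_{\rm e}h)=0$ on $\mathcal T$, which proves regularity of the update. Let $h_2$ be the projection of $h$ on $\cS_2$. For any $u\in\R^p$,
\[
P(\psi g)=P\{(\psi-u\T\psi_{\rm i})g\}-Q(u\T\psi_{\rm e}\,h_2).
\]
The Cauchy--Schwarz inequality yields
\[
V_2\le P(\psi-u\T\psi_{\rm i})^2+\rho^{-1}Q(u\T\psi_{\rm e})^2=c\T\cJ^{-1}c-2u\T\Gamma\cJ^{-1}c+u\T\Omega u.
\]
The right side is the asymptotic variance of $c\T\tth-u\T\widetilde g$. Take $u=\Omega^{-1}\Gamma\cJ^{-1}c$. Finally, $A=H^{-1}\circ\Lambda_0$ and $B=s/Ew_0(A)$ are consistently estimated from $\tL$, $S/N$ and the internal data. Substitution therefore gives consistent estimators of $\Gamma$ and $\Omega$. \qed

\end{document}
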